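# Convex relaxations with spherical constraints: An unconditional lower bound from a single inpainting problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how fast the local marginal polytope relaxation of a problem with geodesic couplings can be solved. Kenis, Laude and Patrinos approximate its value with error $O(1/n)$ using polynomial multipliers of degree $n$. We show that, in the worst case, no deterministic method does better than algebraic convergence. On every sphere of dimension at least two we construct one total variation inpainting problem, with quadratic data terms on a fixed finite graph, for which every deterministic algorithm needs time $\varepsilon^{-c}$ to compute the relaxed value to accuracy $\varepsilon$, for all small $\varepsilon$. Time $\varepsilon^{-C}$ suffices, and no complexity assumption is used. The value of the nonconvex problem itself has a closed form, so the relaxation is provably harder than the problem it relaxes. The graph is not a pixel grid, and the exponents $0<c<C$ do not match.

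## 1 Introduction

### 1.1 Motivation

Let $d$ be the geodesic distance on the unit sphere $\mathcal S^m$. An *inpainting problem* consists of a finite graph $(\mathcal V,\mathcal E)$, a set $\mathcal D\subset\mathcal V$ of observed vertices, data $T_u\in\mathcal S^m$ given as normalized integer vectors, and a positive integer $\lambda$. It reads

$$\min_{x\in(\mathcal S^m)^{\mathcal V}}\ \sum_{u\in\mathcal D}\tfrac\lambda2\|x_u-T_u\|^2+\sum_{(u,v)\in\mathcal E}d(x_u,x_v).\tag{P}$$

Up to scaling, this is the model of [1, Section 5.4] on a general graph. Its local marginal polytope relaxation is

$$\min_{\mu\in\mathcal P(\mathcal S^m)^{\mathcal V}}\ \sum_{u\in\mathcal D}\big\langle\mu_u,\tfrac\lambda2\|\cdot-T_u\|^2\big\rangle+\sum_{(u,v)\in\mathcal E}\operatorname{OT}_d(\mu_u,\mu_v).\tag{R-P}$$

Kenis, Laude and Patrinos [1, Section 3.3] prove that restricting the dual variables of (R-P) to Lipschitz polynomials of degree $n$ loses $O(1/n)$. The size of the resulting program is polynomial in $1/\varepsilon$, and hence exponential in the number of correct digits.

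One might hope to do much better. The data terms are affine on the sphere, the relaxation is convex, and global polynomials are poorly suited to the kinks of $d$. Adaptive meshes, rational multipliers or column generation could conceivably converge exponentially on each fixed problem. We exclude all such deterministic methods with one example.

### 1.2 Related work

**Convergence of hierarchies.** Polynomial dual approximations of continuous Markov random fields were developed in [2, 3] and extended to spheres in [1]. Sum-of-squares hierarchies can converge exponentially under nondegeneracy assumptions [4]. Lower bounds for such hierarchies go back to Stengle [5]; see [6] for a recent account. These bounds concern a prescribed type of certificate and do not show that the limiting value is hard to compute.

**Hardness.** Průša and Werner [7] reduce arbitrary linear programs to the local marginal polytope with finitely many labels. This is the closest predecessor of our construction. NP-hardness is known for circle-valued total variation [8] and for several multimarginal transport problems [9]. In these works the instance grows, and superpolynomial lower bounds are conditional. Here the instance is fixed, and we bound the complexity of one real number in the sense of [10].

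**Simulation of computations.** Coding a tape by two Cantor coordinates is due to Moore [11], and computing with projections goes back to von Staudt. Section 4.1 combines the search for a first disagreement in refereed games [12], the low-degree extension with the parameters of [13], and the local reasoning of no-signaling proofs [14]. The latter were applied to linear programming in [15], with a quasi-polynomial loss that we cannot afford. Related results on space-bounded verifiers appear in [16, 17]. We prove the statement we need directly.

### 1.3 Summary and contributions

In Section 2 we state the lower bound for $m\ge2$. We derive it from a representation theorem: any set decidable in time $2^{O(n)}$ can be written into the digits of the gap $(\mathrm P)-(\text{R-P})$, with constant spacing.

In Section 3 we realize certain linear programs over measures on tapes as inpainting problems. Antipodal pairs of data points implement projections exactly. The main difficulty is to show that one finite penalty is exact at all scales simultaneously.

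In Section 4 we construct the required linear program. Its core is a system of $2^{O(n)}$ local marginals that verifies a computation of length $2^{O(n)}$ and tolerates inconsistencies of size $2^{-O(n)}$.

### 1.4 Notation

We write $\mathcal P(X)$ for the Borel probability measures on $X$, $\langle\mu,f\rangle$ for $\int f\,\mathrm d\mu$, $T\sharp\mu$ for a pushforward, and $\operatorname{OT}_d$ for the Wasserstein-1 distance. The labels (P) and (R-P) also denote optimal values.

An *algorithm* is a deterministic multitape Turing machine. It *computes* $y\in\mathbb R$ if, for every input $k\in\mathbb N$, it returns a binary fraction within $2^{-k}$ of $y$. A real number is *elementary* if it is an algebraic number plus a rational combination of arccosines of algebraic numbers. Elementary numbers can be computed in time polynomial in $k$.

## 2 Complexity of the relaxed value

**Theorem 2.1.** *For every $m\ge2$ there are an inpainting problem on $\mathcal S^m$ and rational constants $0<c<C$ with the following properties.*

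1. *The value (P) is elementary.*
2. *The value (R-P) can be computed in time $O(2^{Ck})$.*
3. *Every algorithm that computes (R-P) takes more than $2^{ck}$ steps for all but finitely many $k$.*

The algorithm in (3) may be designed for this particular problem.

**Corollary 2.2** (no superalgebraic rate). *For this problem, let $v_n$ be binary fractions that an algorithm produces from $n$ in time $O(n^p)$, where $p$ is a positive integer. Then $|v_n-(\text{R-P})|>n^{-2p/c}$ for infinitely many $n$.*

*Proof.* Otherwise $n=2^{\lceil ck/(2p)\rceil}$ gives accuracy $2^{-k}$ in time $O(2^{ck/2})$ for all large $k$. The remaining $k$ can be handled by a table. ∎

Sections 3 and 4 are devoted to the following result.

**Theorem 2.3.** *Let $m\ge2$, and let $A\subset\{1,2,\dots\}$ be such that "$n\in A$" is decidable in time $2^{O(n)}$. There is an inpainting problem on $\mathcal S^m$ for which (P) is elementary and*

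$$(\mathrm P)-(\text{R-P})=\beta_0\Big(y_0+\sum_{n\in A}2^{-an}\Big),$$

*where $\beta_0>0$ is elementary, $y_0$ is rational and $a\ge3$ is an integer.*

*Proof of Theorem 2.1.* Statement (2) holds for every inpainting problem. Pushing all measures to a $\delta$-net of $O(\delta^{-m})$ points changes the cost by $O(\delta)$. After rounding its coefficients, the resulting finite linear program can be solved in polynomial time.

For (1) and (3) we choose $A$ by Rabin's diagonalization [18]. At stage $n$, run each uncancelled machine among the first $n$ on input $n$ for $2^n$ steps. If one halts, cancel the first such machine and let $\mathbf 1_A(n)$ differ from its output. Otherwise put $n\notin A$. The first $n$ stages take time $2^{O(n)}$. A machine that halts within $2^n$ steps for infinitely many $n$ is eventually cancelled, so it does not decide $A$.

Apply Theorem 2.3 to $A$. There is a $k_0$ such that a $2^{-k}$-approximation of (R-P) with $k\ge an+k_0$ yields, in time polynomial in $k$, the number $2^{an}\sum_{j\in A}2^{-aj}$ to within $1/4$. The terms with $j>n$ contribute at most $1/7$. Hence the parity of the nearest integer is $\mathbf 1_A(n)$.

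Given an algorithm for (R-P), we decide $n\in A$ by running it in parallel for all $k\in[an+k_0,an+k_0+a)$ and using the first answer. Put $c=1/(2a)$. If the algorithm took at most $2^{ck}$ steps for infinitely many $k$, this procedure would take $O(2^{n/2})$ steps for infinitely many $n$, a contradiction. ∎

## 3 Tape programs as inpainting problems

### 3.1 Flows and certificates

Let $\Gamma=\{1,\dots,g\}$ with $g\ge2$, where $1$ is the blank. A *tape* is a sequence $\tau\in\Gamma^{\mathbb Z}$, indexed relative to the head. The blank tape is $\tau^0$.

A *tape program* has finitely many states, including a start $q_0$ and a target $q_+$, and finitely many rules. A rule $i$ has three parts:

- a *guard* $(a^-,a)$, so that it applies to the tapes with $(\tau_{-1},\tau_0)=(a^-,a)$;
- an operation $T_i$, which either writes a fixed symbol in cell $0$ and moves the head by $-1$, $0$ or $1$, or *cuts* out cells $-1$ and $0$, so that $(T_i\tau)_j=\tau_{j+1}$ for $j\ge0$ and $(T_i\tau)_j=\tau_{j-1}$ for $j<0$;
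- a reaction $\sum_qs_{iq}\,q\to\sum_qt_{iq}\,q$ with nonnegative integer coefficients.

The *degree* of the program is $\max_q\sum_i(s_{iq}+t_{iq})$.

A *flow* consists of nonnegative measures $\xi_i$ and $\rho$ on tapes, where $\xi_i$ has mass at most $1/2$ and is concentrated on the guard of $i$. For every state $q$ we require

$$\sum_is_{iq}\xi_i+\mathbf 1_{q=q_+}\rho\ \le\ \sum_it_{iq}\,T_i\sharp\xi_i+\mathbf 1_{q=q_0}\delta_{\tau^0},\tag{3.1}$$

and that the right side has mass at most $1$. The *value* of the flow is the mass of $\rho$.

Put $b=8g^2$. An *$\alpha$-certificate* consists of functions $h_q\ge0$ on tapes with $h_{q_+}=1$ such that, for some constant $C$ and all $n\ge0$,

$$\sum_qt_{iq}h_q(T_i\tau)\le\sum_qs_{iq}h_q(\tau)\quad\text{whenever $i$ applies to $\tau$},\tag{3.2}$$

$$|h_q(\tau)-h_q(\tau')|\le Cb^{-\alpha n}\quad\text{whenever $\tau,\tau'$ agree on $[-n,n)$}.\tag{3.3}$$

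Its *value* is $h_{q_0}(\tau^0)$.

**Theorem 3.1.** *For all $m,g\ge2$ and $L$ there is an $\alpha\ge1$ with the following property. Suppose a tape program with $g$ symbols and degree at most $L$ has a flow and an $\alpha$-certificate of the same value $v\le1/2$. Then there is an inpainting problem on $\mathcal S^m$ with $(\mathrm P)-(\text{R-P})=\beta v$, where (P) and $\beta>0$ are elementary.*

The proof is completed at the end of the section.

### 3.2 Networks of geodesics

Regard $\mathcal S^2$ as a coordinate subsphere of $\mathcal S^m$. Identify $\mathbb R^2$ with its open upper hemisphere via $(u,v)\mapsto(u,v,1)/\|(u,v,1)\|$, so that shortest arcs become segments. A real number $t$ also denotes the point $(t,0)$, and $I=[0,1]$. The antipode of $p$ is $p^*$.

A *network* is a finite set of vertices with a finite list of *threads* $(p;u_1,\dots,u_l;p')$. The $u_j$ are vertices, and the *pins* $p,p'\in\mathcal S^2$ are normalized integer vectors. The *excess* of a thread in a configuration $x$ is

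$$d(p,x_{u_1})+d(x_{u_1},x_{u_2})+\dots+d(x_{u_l},p')-d(p,p')\ge0.$$

Let $\Delta(x)$ be the total excess. Define $\Delta(\mu)$ likewise, with $\operatorname{OT}_d$ in place of $d$ and Dirac masses at the pins. Each thread again contributes a nonnegative amount.

A *gadget* is a network with distinguished *terminals* that satisfies two conditions:

- joining consecutive vertices of the threads gives a forest, once parallel edges are merged;
- in no configuration with $\Delta=0$ does an end vertex of a thread lie on its adjacent pin.

The gadget *realizes* $R\subset I^l$ if $R$ is the set of terminal tuples of the configurations with $\Delta=0$.

**Lemma 3.2.** *Let a gadget realize $R\ne\emptyset$. For every sufficiently large $\alpha$ there is a $C$ such that, for all $\mu$, the terminal measures have a coupling $x$ with $\mathbb E\operatorname{dist}(x,R)^\alpha\le C\Delta(\mu)$.*

*Proof.* We use the Łojasiewicz inequality [19, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|^\alpha\le C|f_1|$ for some $\alpha$ and $C$.

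Let $f_2$ be the Euclidean distance of the terminal tuple from $R$. Let $f_1=\sin(\Delta/M)$ for an integer $M>\max\Delta$. This function is semialgebraic by the addition formulas, since $\cos(d/M)$ and $\sin(d/M)$ are. Hence $f_2^\alpha\le C\Delta$ pointwise. As $f_2$ is bounded, $\alpha$ can be increased.

Gluing optimal transport plans along the forest gives a random configuration with marginals $\mu$ and expected excess $\Delta(\mu)$. Taking expectations proves the claim. ∎

### 3.3 Encoding of a tape program

Define

$$X(\tau)=\sum_{j\ge0}\tau_jb^{-j-1},\qquad Y(\tau)=\sum_{j\ge0}\tau_{-j-1}b^{-j-1},\qquad Z=X+gY\in[3/b,1/2].$$

The digit $\tau_j+g\tau_{-j-1}$ of $Z$ determines both symbols. If $n$ is maximal such that $\tau$ and $\tau'$ agree on $[-n,n)$, then

$$|Z(\tau)-Z(\tau')|\ge b^{-n-1}\Big(1-\frac{g^2-1}{b-1}\Big)\ge\tfrac12b^{-n-1}.\tag{3.4}$$

Let $K$ be the common range of $X$ and $Y$, let $J$ be its convex hull, and put $J_a=(a+J)/b$. The endpoints of $J_a$ lie in $K$.

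On the guard $(a^-,a)$ of rule $i$ we have $Z\circ T_i=\ell_i(X,Y)$, where $\ell_i$ is rational and affine with positive coefficients of $X$ and $Y$. Put

$$R_i=\{0\}\cup\{(x+gy,\ \ell_i(x,y),\ x,\ y):(x,y)\in J_a\times J_{a^-}\}.$$

This set lies in $I^4$ because the corners of the rectangle come from tapes.

We represent a measure on $(0,1]$ of mass at most $1$ by the probability measure that has the missing mass at $0$. For points of $I$, write

$$u_1+\dots+u_k\preceq v_1+\dots+v_l$$

if each side has at most one nonzero entry and any nonzero entry on the left also occurs on the right. Integer coefficients will denote repeated entries. This relation implies

$$\textstyle\sum_j f(u_j)\le\sum_j f(v_j)\qquad\text{for all }f\ge0\text{ with }f(0)=0.\tag{3.5}$$

Introduce vertices $\mathsf s,\mathsf r$ and, for each rule, $\mathsf z_i,\mathsf z_i',\mathsf x_i,\mathsf y_i$. We impose the following constraints.

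- **(C1)** $\mathsf s=Z(\tau^0)$.
- **(C2)** $(\mathsf z_i,\mathsf z_i',\mathsf x_i,\mathsf y_i)\in R_i$ for each rule $i$.
- **(C3)** $\sum_is_{iq}\mathsf z_i+\mathbf 1_{q=q_+}\mathsf r\preceq\sum_it_{iq}\mathsf z_i'+\mathbf 1_{q=q_0}\mathsf s$ for each state $q$.
- **(C4)** For each vertex $\mathsf x$ among the $\mathsf x_i,\mathsf y_i$, with new vertices $\mathsf t_a,\mathsf t_a'$ for $a\in\Gamma$,
$$(\mathsf t_a,\mathsf t_a')\in\{0\}\cup\{(y,(a+y)/b):y\in J\},\qquad \mathsf x+\sum_a\mathsf t_a\preceq2\sum_a\mathsf t_a'.$$

**Lemma 3.3.** *Every relation in (C1)–(C4) is realized by a gadget.*

The proof is given in Appendix A.

For each constraint take a new copy of its gadget and identify the terminals with the named vertices. Add the thread $(-1;\mathsf r;2)$. From now on $\Delta$ is the excess of this network. For given $g$ and $L$ only finitely many different gadgets can occur. We fix an $\alpha\ge1$ for which Lemma 3.2 holds for all of them.

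**Lemma 3.4.** *A flow of value $v$ gives measures $\mu$ with $\Delta(\mu)=0$, $\mu_{\mathsf r}(\{0\})=1-v$ and $\mu_{\mathsf r}([3/b,1/2])=v$. Their supports have positive distance from the adjacent pins. For the zero flow they can be chosen as Dirac measures.*

*Proof.* Assign to $\mathsf z_i,\mathsf z_i',\mathsf x_i,\mathsf y_i$ the images of $\xi_i$ under $Z,Z\circ T_i,X,Y$. Assign $Z\sharp\rho$ to $\mathsf r$ and $\delta_{Z(\tau^0)}$ to $\mathsf s$. Completed at $0$, these measures have couplings satisfying (C1) and (C2).

Suppose that $\sum_j\nu_j\le\sum_j\nu_j'=:\nu$ on $(0,1]$, where $\nu$ has mass at most $1$. Draw a point from $\nu$, completed at $0$. If it is nonzero, put it in right slot $j$ with probability $\mathrm d\nu_j'/\mathrm d\nu$ and in left slot $j$ with probability $\mathrm d\nu_j/\mathrm d\nu$, using at most one slot on each side. Fill the other slots with $0$. This coupling satisfies $\preceq$. Thus (3.1) gives (C3).

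For (C4), let $\chi$ be the measure on $K$ assigned to $\mathsf x$, and let $S:K\to K$ delete the first digit. The measure $\bar\chi=\sum_{j\ge0}2^{-j-1}S^j\sharp\chi$ satisfies $\chi+S\sharp\bar\chi=2\bar\chi$, and $2\bar\chi$ has mass at most $1$. Assign $\bar\chi|_{J_a}$ to $\mathsf t_a'$ and its image under $S$ to $\mathsf t_a$.

By measurable selection, each coupling extends to a random configuration of its gadget with zero excess. We take the marginals. The distance from the pins is positive because the zero sets are compact. For the zero flow all couplings are deterministic. ∎

### 3.4 Exactness of the penalty

A small error in position can alter a distant cell of the tape at very little cost. Condition (3.3) ensures that the possible gain is at most proportional to that cost.

**Lemma 3.5.** *Suppose there is an $\alpha$-certificate of value $v$. For every open neighborhood $U\subset\mathcal S^m$ of $0$ there is a $C$ such that*

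$$\mu_{\mathsf r}(\mathcal S^m\setminus U)\le v+C\Delta(\mu)\qquad\text{for all }\mu.$$

*Proof.* Write $\Delta=\Delta(\mu)$. Implicit constants do not depend on $\mu$. Extend the coordinate function of $I$ to a Lipschitz map $\mathrm{pr}:\mathcal S^m\to I$, and abbreviate $\langle\mathsf x,f\rangle=\langle\mu_{\mathsf x},f\circ\mathrm{pr}\rangle$.

By Lemma 3.2, for each constraint there are a coupling $x$ of the projected measures and a random tuple $\bar x$ that satisfies the constraint exactly, with

$$\mathbb E|x-\bar x|^\alpha=O(\Delta).\tag{3.6}$$

*Step 1: the Cantor set.* Let $\Phi=\operatorname{dist}(\cdot,K\cup\{0\})^\alpha$. Then $\Phi(y)\le2^\alpha(\Phi(y')+|y-y'|^\alpha)$. For $y\in J$ the nearest point of $K\cup\{0\}$ lies in $K$, so $\Phi((a+y)/b)\le b^{-\alpha}\Phi(y)$.

In (C4), put $S_1=\sum_a\langle\mathsf t_a,\Phi\rangle$ and $S_2=\sum_a\langle\mathsf t_a',\Phi\rangle$. Passing from $x$ to $\bar x$ and back, and using (3.5), we obtain

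$$S_2\le(4/b)^\alpha S_1+O(\Delta),\qquad\langle\mathsf x,\Phi\rangle+S_1\le2\cdot4^\alpha S_2+O(\Delta).$$

Since $b\ge32$, we have $2(16/b)^\alpha\le1$. Therefore $\langle\mathsf x,\Phi\rangle=O(\Delta)$.

*Step 2: genuine tapes.* In (C2), if $\bar x\ne0$, round its last two entries to nearest points of $K$ and recompute the first two. The rounded entries stay in $J_a$ and $J_{a^-}$. By Step 1, (3.6) is preserved. We may thus assume that $(\bar x_1,\bar x_2)$ is either $(0,0)$ or $(Z(\tau),Z(T_i\tau))$ for a tape $\tau$ to which $i$ applies.

Let $\mathcal Z$ be the range of $Z$ together with $0$. It follows that

$$\langle\mathsf w,\operatorname{dist}(\cdot,\mathcal Z)^\alpha\rangle=O(\Delta)\tag{3.7}$$

for $\mathsf w=\mathsf z_i,\mathsf z_i'$, and for $\mathsf w=\mathsf s$ by (C1). It also holds for $\mathsf w=\mathsf r$, whose entry in an exact tuple of (C3) is $0$ or equals an entry on the right.

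*Step 3: the certificate.* Regard $h_q$ as a function on $\mathcal Z$, with $h_q(0)=0$. By (3.3) and (3.4), $|h_q(z)-h_q(z')|=O(|z-z'|^\alpha)$ on $\mathcal Z$. Extend $h_q$ to $I$ through a Borel nearest-point map. Then

$$|h_q(z)-h_q(z')|=O\big(|z-z'|^\alpha+\operatorname{dist}(z,\mathcal Z)^\alpha\big)\qquad(z,z'\in I).$$

By (3.6) and (3.7), replacing $x$ by $\bar x$ in (C1), (C3) or the first two entries of (C2) changes expectations of $h_q$ by $O(\Delta)$. Hence (3.2) and (3.5) give

$$\sum_qt_{iq}\langle\mathsf z_i',h_q\rangle\le\sum_qs_{iq}\langle\mathsf z_i,h_q\rangle+O(\Delta),$$

$$\sum_is_{iq}\langle\mathsf z_i,h_q\rangle+\mathbf 1_{q=q_+}\langle\mathsf r,h_q\rangle\le\sum_it_{iq}\langle\mathsf z_i',h_q\rangle+\mathbf 1_{q=q_0}v+O(\Delta).$$

Summing over all rules and states yields $\langle\mathsf r,h_{q_+}\rangle\le v+O(\Delta)$.

Finally, let $y\notin U$. Either $h_{q_+}(\mathrm{pr}\,y)=1$, or $\operatorname{dist}(\mathrm{pr}\,y,\mathcal Z)=\mathrm{pr}\,y$. The continuous function $\operatorname{dist}(y,I)+\mathrm{pr}\,y$ has a positive lower bound outside $U$. By Lemma 3.2, (3.7) and Markov's inequality, points of the second kind have $\mu_{\mathsf r}$-mass $O(\Delta)$. ∎

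*Proof of Theorem 3.1.* Consider one further thread $(2/b;\mathsf r;(1/b)^*)$. Its excess is

$$\phi(x)=d(2/b,x)-d(1/b,x)+d(1/b,2/b)\ge0.$$

It vanishes on $[2/b,1]$ and equals $\beta:=2d(1/b,2/b)$ on the axis near $0$.

For $x$ near $0$, let $s$ be its distance from the great circle through $I$. Let $\vartheta\in(0,\pi/2)$ be the distance from its foot point to a fixed point $p$ of the axis. Then

$$d(p,x)=\arccos(\cos s\cos\vartheta)=\vartheta+\tfrac12s^2\cot\vartheta+O(s^4).$$

Thus, on a small neighborhood $U$ of $0$, we have $\phi=\beta+O(s^2)$, while the excess of $(-1;\mathsf r;2)$ is at least a positive multiple of $s^2$. Consequently

$$\langle\mu_{\mathsf r},\phi\rangle\ge\beta\mu_{\mathsf r}(U)-O(\Delta(\mu)).$$

By Lemma 3.5, for a large integer $N$ the objective $N\Delta(\mu)+\langle\mu_{\mathsf r},\phi\rangle$ is at least $\beta(1-v)$ for all $\mu$. For Dirac measures, either $x_{\mathsf r}\in U$ or $C\Delta\ge1-v\ge1/2$. In both cases the objective is at least $\beta$ if $N$ is large. Lemma 3.4 shows that both bounds are attained. We implement the factor $N$ by repeating threads.

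It remains to replace the pins by quadratic data terms. Give each end of each thread its own observed leaf, whose datum is the pin $p$. If the leaf is at $z$, its neighbor is at $x$, and $t=d(p,z)$, then

$$\tfrac\lambda2\|z-p\|^2+d(z,x)\ge d(p,x)+\lambda(1-\cos t)-t\ge d(p,x)-\kappa.$$

Here $-\kappa$ is the minimum of $\lambda(1-\cos t)-t$ on $[0,\pi]$. For $\lambda\ge2$ it is attained at $t_\lambda=\arcsin(1/\lambda)$. If $d(p,x)\ge t_\lambda$, equality holds for a point $z$ on a shortest arc from $p$ to $x$.

Choose $\lambda$ so large that $t_\lambda$ is smaller than all distances to adjacent pins in the two solutions from Lemma 3.4, including the pins of the last thread. Integrating the inequality against transport plans, and using its equality case for these solutions, gives

$$(\mathrm P)=E+\beta,\qquad(\text{R-P})=E+\beta(1-v),\qquad E=\sum_{\text{threads}}\big(d(p,p')-2\kappa\big).$$

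The numbers $E$ and $\beta$ are elementary. Subdividing every edge twice makes the graph simple. This changes neither value, since $d$ and $\operatorname{OT}_d$ are metrics. ∎

## 4 Computation by local marginals

### 4.1 Views of a circuit

Fix $A$ as in Theorem 2.3. The usual tableau construction gives, for each $n$, a Boolean circuit with $2^{O(n)}$ gates whose last gate has value $\mathbf 1_A(n)$. Each gate is a constant or a function of at most two earlier gates. Its type and inputs can be found in space $O(n)$.

Put $B=\lceil\sqrt n\rceil+1$ and $H=\{0,\dots,B-1\}$. After padding, the gates are indexed lexicographically by $H^D$, where $D\ge1$ and $D\log B=O(n)$. Let $\mathbb F\supset H$ be the smallest prime field with at least $40B^2D^2$ elements. Then

$$(B+D)\log|\mathbb F|=O(n).\tag{4.1}$$

Let $\Psi:\mathbb F^D\to\mathbb F$ be the polynomial of degree less than $B$ in each variable that interpolates the gate values. We parametrize each axis-parallel line $\Lambda\subset\mathbb F^D$ by its free coordinate and introduce two kinds of *symbols*:

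- point symbols $[z]$ for $z\in\mathbb F^D$, with true value $\Psi(z)$;
- check symbols $[\Lambda,i,y]$ for $i\in H$ and $y\in\mathbb F$, with true value $\sum_{h<i}\Psi(\Lambda(h))y^h$.

For $p\in H^j$ and $u\in\mathbb F^D$ let $z(p,u)=(p_1,\dots,p_j,u_{j+1},\dots,u_D)$. If $j<D$, let $\Lambda(p,u)$ be the line through this point in direction $j+1$. It contains $z(ph,u)$ for every $h\in H$.

There are three kinds of *bundles* of symbols, each with its *valid* assignments of field elements.

- **Lines.** The bundle of $\Lambda$ contains all its point and check symbols. An assignment is valid if it is obtained like the true one, with any polynomial of degree less than $B$ in place of $\Psi\circ\Lambda$.
- **Gates.** The bundle contains the point symbols of a gate and its inputs. Valid assignments are Boolean and satisfy the gate equation. In the bundle of the last gate, that gate must also receive the value $1$.
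- **Trails.** For $p\in H^j$ and $\sigma=(u,y)\in\mathbb F^D\times\mathbb F^D$, the bundle contains $[z(p_{\le l},u)]$ for $0\le l\le j$ and $[\Lambda(p_{<l},u),p_l,y_l]$ for $1\le l\le j$. All assignments are valid.

A *view* is a list of at most four bundles. An assignment to its symbols is valid if it is valid on each bundle. By (4.1), views and their valid assignments have descriptions of $O(n)$ bits. Validity, and agreement of two assignments on common symbols, can be checked in space $O(n)$.

**Theorem 4.1.** *If $n\in A$, the true values are valid on every view. If $n\notin A$ and every view $V$ carries a probability distribution $\pi_V$ on its valid assignments, then there are two views whose marginals on the common symbols have total variation distance at least $2^{-O(n)}$.*

The first statement is immediate. The second is proved in Appendix B.

### 4.2 A machine that compares marginals

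A *game machine* is a one-tape Turing machine that starts on the blank tape and never writes a blank. Each instruction writes, moves, and enters one of two listed states, possibly equal, according to a fair coin. If several instructions apply, a player chooses one. The player knows the history and may randomize. If no instruction applies, the machine halts.

There are two halting output states $q_1,q_2$. In runs from the blank tape they are entered with the head on the leftmost nonblank cell, and the nonblank cells form the output word. For a given strategy, let $o_j(w)$ be the probability of output $w$ in state $q_j$. For an integer $r\ge1$ put

$$\operatorname{ov}_r=\sup_{\text{strategies}}\ \sum_w2^{-r|w|}\min\{o_1(w),o_2(w)\}.$$

**Lemma 4.2.** *There are a game machine with finite expected running time under every strategy and an integer $C\ge1$ such that, for every $r$, the supremum is attained and*

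$$\operatorname{ov}_r=\tfrac12\sum_{n\ge1}2^{-(1+C+rC)n}\big(1-2^{-Cn}\mathbf 1_{n\notin A}\big).$$

*Proof.* The machine draws $n\ge1$ with probability $2^{-n}$ and marks a work area of $Cn$ cells, which includes all cells visited so far. It tosses $Cn$ coins and halts without output unless all show heads. The player then chooses one of two options.

*Test.* The machine draws a view $V$ as a uniform string of $O(n)$ bits, where ill-formed strings denote empty views. The player writes an assignment of $V$, and the machine halts without output if it is invalid. Otherwise it draws a second view $V'$ and a uniform $j\in\{1,2\}$. Let $(V_1,V_2)$ be $(V,V')$ if $j=1$ and $(V',V)$ if $j=2$.

The machine finds the lexicographically first valid assignment of $V_1$ that agrees with the player's on the symbols common to $V$ and $V'$. It outputs $V_1$, $V_2$ and this assignment in state $q_j$. If there is no such assignment, it halts without output.

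*Concede.* The machine halts without output with probability $2^{-Cn}$. Otherwise it outputs a special word, distinct from all test outputs, in a uniformly random state $q_j$.

All outputs are padded to length $Cn$. Apart from padding, the test uses $O(n)$ cells and $2^{O(n)}$ steps, with constants independent of $C$. For large $C$ it therefore fits in the work area, and the expected running time is finite.

Different values of $n$ and different options have disjoint outputs, so their contributions add. Condition on $n$ and on the chosen option. For conceding, $\sum_w\min\{o_1,o_2\}=\frac12(1-2^{-Cn})$.

For testing, let $\pi_V$ be the subprobability distribution of the player's valid answers to $V$. The sum is then one half of the average, over pairs $(V_1,V_2)$, of the overlap of the two marginals on the common symbols. If $n\in A$, true answers achieve the maximum $1/2$.

Let $n\notin A$. If some $\pi_V$ vanishes, the pair $(V,V)$ has overlap $0$. Otherwise normalize all $\pi_V$, which can only increase overlaps, and apply Theorem 4.1. There are $2^{O(n)}$ pairs, so in both cases the sum is at most $\frac12(1-2^{-O(n)})$. For large $C$, conceding is therefore optimal. ∎

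### 4.3 From the machine to a tape program

*Proof of Theorem 2.3.* Take the machine of Lemma 4.2 and integers $r,j\ge2$ to be chosen. Add states $e_0,\dots,e_{j-1}$, $c_0,\dots,c_r$ and $q_+$. Write $e_j$ for the start state of the machine, and put $q_0=e_0$. The rules are as follows, with one copy for each admissible guard.

| Reaction | Condition | Operation |
|---|---|---|
| $2e_l\to e_{l+1}$ for $l<j$ | none | identity |
| $2q\to q'+q''$ for each instruction | as in the instruction | as in the instruction |
| $q_1+q_2\to c_r$ | $\tau_0$ nonblank | identity |
| $c_r\to q_+$ | $\tau_{-1},\tau_0$ both blank | identity |
| $c_r\to c_0$ | $\tau_{-1},\tau_0$ not both blank | cut |
| $2c_l\to c_{l+1}$ for $l<r$ | none | identity |

The alphabet and a bound on the degree do not depend on $r$ or $j$. We can therefore first fix $\alpha$ from Theorem 3.1 and then choose $r$ with $2^{r/2}\ge b^\alpha$.

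*The flow.* The first row delivers mass $2^{-j}$ to the machine. Fix an optimal strategy. For each rule in the second row, let $\xi_i$ be $2^{-j-1}$ times the expected counting measure of the tapes on which it is used. Send $2^{-j}\min\{o_1,o_2\}$ through the third row and on through the last three.

An output $w$ is cut $|w|$ times, and each cut multiplies its mass by $2^{-r}$. For large $j$ the mass bounds hold, because the expected running time is finite. We obtain a flow of value $v=2^{-j}\operatorname{ov}_r\le1/2$.

*The certificate.* We have

$$\operatorname{ov}_r=\sup_{(o_1,o_2)}\ \min_\theta\ \sum_w2^{-r|w|}\big(\theta(w)o_1(w)+(1-\theta(w))o_2(w)\big),$$

where $\theta$ ranges over all functions from words to $[0,1]$. These form a compact convex set in the product topology. The attainable pairs $(o_1,o_2)$ form a convex subset of $\ell^1\times\ell^1$, and the sum is affine and continuous in each argument. Under these conditions Sion's minimax theorem [20] allows us to exchange the supremum and the minimum. Fix a $\theta$ that minimizes the supremum.

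For an arbitrary tape define

$$\ell(\tau)=\inf\{l\ge0:\tau_l\text{ and }\tau_{-l-1}\text{ are blank}\}\in\mathbb N\cup\{\infty\}.$$

Put $h_{q_+}=1$ and $h_{c_l}=2^{l-r}2^{-r\ell}$. If $\tau_0$ is nonblank and $\ell<\infty$, put

$$h_{q_1}(\tau)=2^{-r\ell}\,\theta(\tau_0\cdots\tau_{\ell-1}),\qquad h_{q_2}(\tau)=2^{-r\ell}-h_{q_1}(\tau).$$

Otherwise let both be $0$. For any other machine state $q$, let $h_q(\tau)$ be the supremum of the expected payoff from $(q,\tau)$, where halting in $q_1$ or $q_2$ pays $h_{q_1}$ or $h_{q_2}$ and all other runs pay $0$. Finally put $h_{e_l}=2^{l-j}h_{e_j}$.

Condition (3.2) is the dynamic programming inequality in the second row and an equality in the other rows. By the choice of $\theta$, we have $h_{q_0}(\tau^0)=v$.

To verify (3.3), let $\tau$ and $\tau'$ agree on $[-n,n)$. Then $\ell(\tau)=\ell(\tau')$, or both are at least $n$. This settles the states $c_l$.

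Now consider a run from a machine state and the tape $\tau$ that has positive payoff. Let $\ell$ refer to its final tape. The visited cells form an interval of nonblank cells, so they lie in $[-\ell,\ell)$ relative to the final head position. The run and its payoff therefore depend only on cells within distance $2\ell$ of the initial position.

If $2\ell<n$, the same choices and coin tosses give the same payoff from $\tau'$. All other runs pay at most $2^{-rn/2}$. Copying strategies in both directions gives

$$|h_q(\tau)-h_q(\tau')|\le2^{-rn/2}\le b^{-\alpha n}.$$

The states $e_l$ inherit this bound.

Theorem 3.1 now yields an inpainting problem with elementary (P) and gap $\beta2^{-j}\operatorname{ov}_r$. By Lemma 4.2 this has the asserted form, with $\beta_0=2^{-j-1}\beta$ and $a=1+2C+rC$. ∎

## 5 Conclusion

On each sphere of dimension at least two we have constructed an inpainting problem whose relaxed value takes deterministic time $\varepsilon^{-\Theta(1)}$ to compute, although its nonconvex value has a closed form. Improvements of the hierarchy in [1] can change the exponent. If they are deterministic and take polynomial time per level, they cannot converge faster than algebraically on this problem.

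The example is large and uses antipodal data, so it says nothing about typical images. We do not determine the optimal exponent. The corresponding questions for the circle, for pixel grids and for randomized algorithms are left open.

## A Proof of Lemma 3.3

Two disjoint gadgets can be glued at one terminal, and terminals can be forgotten. Both operations preserve the forest property. Throughout, we describe the configurations of zero excess.

*Confinement.* Let $[a,a']\subset\mathbb R^2$ be a rational segment, possibly a point. Extend it strictly on both sides to a rational segment $[p,p']$. Use the thread $(p;y,x,y';p')$ with new vertices $y,y'$. Fix $y$ at $a$ by a second thread, along a segment whose interior crosses $[p,p']$ transversally at $a$. Fix $y'$ at $a'$ in the same way. This confines $x$ to $[a,a']$.

*Projection.* Since $d(y,p^*)=\pi-d(p,y)$, the thread $(p;x,y;p^*)$ has excess $d(p,x)+d(x,y)-d(p,y)$. For $y\ne p^*$ this vanishes exactly when $x$ lies on the shortest arc from $p$ to $y$. If $p$ is on the equator of $\mathcal S^2$ and $y\in\mathbb R^2$, the arc consists of $p$ and the ray from $y$ in direction $p$.

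*Polytopes.* Every rational polytope in $I^l$ of dimension at most two is realizable. Write it as $\{(\ell_1(x),\dots,\ell_l(x)):x\in Q\}$, where $Q\subset\mathbb R^2$ is a possibly degenerate rational polygon and the $\ell_j$ are rational affine functions. Constant coordinates are handled by confinement and omitted. Adding further nonconstant functions, whose terminals will be forgotten, we may assume

$$Q=\{x:0\le\ell_j(x)\le1\text{ for all }j\}.$$

Change the coordinates $(u,v)$ by a rational linear map so that every $\ell_j$ depends on $v$. Translate horizontally so that $Q\subset\{u>1\}$. Then translate vertically so that all segments

$$\Sigma_j=\{(u,v):0\le u\le1,\ \ell_j(u,v)=u\}$$

lie above the axis.

Confine a vertex $y_j$ to $\Sigma_j$ and a terminal $z_j$ to $I$. With $e=(0,1,0)$, the thread $(e;y_j,z_j;e^*)$ places $y_j$ vertically above $z_j$, so that $z_j=\ell_j(y_j)$. Let $p_j$ be the equatorial point in the direction of the level lines of $\ell_j$, oriented toward increasing $u$. Add the threads $(p_j;x,y_j;p_j^*)$ with one common vertex $x$.

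The $p_j$ are not all equal, since $Q$ is bounded. Hence $x\in\mathbb R^2$ and $\ell_j(x)=z_j$ for all $j$, which gives $x\in Q$. Conversely, every $x\in Q$ extends to a configuration of zero excess, because $Q$ lies to the right of every $\Sigma_j$. This covers (C1) in particular.

*Exclusive sums.* Apply the construction to $\{(s,t,s+t):s,t\ge0,\ s+t\le1\}$. Here $Q$ is a triangle with vertices $o,a,a'$, where $o$ corresponds to $s=t=0$. Choose distinct rational points $c_1,c_2$ on the ray from $o$ through $a'$, beyond $a'$. Confine a new vertex $y$ to $[o,a]$ and add the two threads $(c_j;x,y;c_j^*)$.

These threads require $x\in[c_1,y]\cap[c_2,y]\cap Q$. This set is $\{y\}$ for $y\ne o$ and $[o,a']$ for $y=o$. We have therefore realized

$$\{(s,t,s+t)\in I^3:st=0\}.$$

In all these constructions the graph is a forest and no vertex reaches an adjacent pin.

*The relation $\preceq$.* Starting from $\{0\}$ and chaining exclusive sums, we realize a tuple with at most one nonzero entry together with its total. Take such a chain for each side, with one extra entry on the left. Glue the totals, and forget the total and the extra entry.

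*A segment together with $0$.* Fixing the total of an exclusive sum at $1$ realizes $\{0,1\}$. For a rational segment $\Sigma\subset I^l$, take the polytope $\operatorname{conv}(\{0\}\cup(\Sigma\times\{1\}))$. Restricting its last coordinate to $\{0,1\}$ and forgetting it realizes $\{0\}\cup\Sigma$. This completes (C3) and (C4).

*The relation $R_i$.* Let $\ell_i^0$ be the linear part of $\ell_i$, and put $Q_i=J_a\times J_{a^-}$. For a small rational $\epsilon>0$, realize the polytope

$$\{(x+gy,\ \epsilon\ell_i^0(x,y),\ x,\ y):(x,y)\in\operatorname{conv}(\{0\}\cup Q_i)\}.$$

Restrict $x$ to $\{0\}\cup J_a$ and $y$ to $\{0\}\cup J_{a^-}$. In this convex hull $x=0$ if and only if $y=0$, so exactly the pairs in $\{0\}\cup Q_i$ remain. Finally, pass the second coordinate through

$$\{0\}\cup\{(w,\ w/\epsilon+\ell_i(0,0)):w\in\epsilon\ell_i^0(Q_i)\}.$$

Since $\ell_i^0>0$ on $Q_i$, the result is $R_i$. ∎

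## B Proof of Theorem 4.1

Let $n\notin A$, and suppose that all pairs of marginals are within distance $\delta$. Call a symbol *right* if it receives its true value, and *wrong* otherwise.

For an event on a set of symbols contained in a view, let $\Pr$ be its probability under one such view. Another choice changes it by at most $\delta$. An inequality between indicator functions that holds for all valid assignments of a view therefore passes to $\Pr$, with error at most $\delta$ per term.

We write $\lesssim$ for inequality up to an additive error $2^{O(n)}\delta$. All sums below have $2^{O(n)}$ terms, and $\mathbb E$ averages over uniform independent seeds. Put $\eta=BD/|\mathbb F|$.

*Step 1: errors spread.* Let $a\in\mathbb F^D$ begin with $p\in H^j$. Let $G$ be an event on at most two bundles that includes the condition that $[a]$ is wrong. We claim that

$$\mathbb E_u\Pr\big(G,\ [z(p,u)]\text{ right}\big)\lesssim\eta\Pr(G).\tag{B.1}$$

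Replace the coordinates $a_{j+1},\dots,a_D$ by $u_{j+1},\dots,u_D$, one at a time. When changing coordinate $l$, add the line through the old and new points to the bundles of $G$. This view does not depend on $u_l$. If the old point is wrong, the assigned polynomial differs from the true one, so the new point is right for fewer than $B$ values of $u_l$. Each change thus increases the averaged probability of "$G$ holds and the current point is right" by at most $(B/|\mathbb F|)\Pr(G)+O(\delta)$. This probability starts at $0$, which proves (B.1).

*Step 2: a search for the first wrong gate.* Let $E(p,\sigma)$ be the event that all point symbols of the trail $(p,\sigma)$ are wrong and all its check symbols are right. For seeds $\sigma=(u,y)$ and $\sigma'=(u',y')$ define

$$N_j=\sum_{p\in H^j}\mathbb E\Pr\big(E(p,\sigma)\big),\qquad M_j=\sum_{p\in H^j}\mathbb E\Pr\big(E(p,\sigma),\,E(p,\sigma')\big).$$

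Clearly $N_0\le1$. The last gate is wrong in every valid assignment of its bundle. Applying (B.1) with the empty prefix gives $\mathbb E\Pr([u]\text{ right})\lesssim\eta$, and hence

$$1-2\eta\lesssim M_0.\tag{B.2}$$

*Step 3: the search rarely branches.* Let $p\in H^j$ with $j<D$. Use the view consisting of the trail $(p,\sigma)$ and the line $\Lambda(p,u)$, which can be chosen independently of $y_{j+1}$. Let $e_h$ be the assigned value minus the true value of $[z(ph,u)]$. Then $E(pi,\sigma)$ holds exactly when

$$E(p,\sigma)\text{ holds},\qquad e_i\ne0,\qquad\sum_{h<i}e_hy_{j+1}^h=0.$$

Except for the least $i$ with $e_i\ne0$, this requires $y_{j+1}$ to be a root of a nonzero polynomial of degree less than $B$. Hence $N_{j+1}\lesssim(1+B^2/|\mathbb F|)N_j$, and therefore

$$N_j\lesssim2\qquad(0\le j\le D).\tag{B.3}$$

*Step 4: two searches rarely separate.* Use the view consisting of both trails at $p$ and the lines $\Lambda(p,u)$ and $\Lambda(p,u')$. Define $e_h'$ like $e_h$, with $u'$ in place of $u$. Suppose $E(p,\sigma)$ and $E(p,\sigma')$ hold. The polynomial on $\Lambda(p,u)$ is then wrong, so some $e_h$ is nonzero.

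If $e$ and $e'$ have the same support, its least element $i$ satisfies both $E(pi,\sigma)$ and $E(pi,\sigma')$. Otherwise there is an $h$ for which exactly one of $e_h,e_h'$ vanishes. For fixed $\sigma'$, (B.1) with the prefix $ph$ gives

$$\mathbb E_u\Pr\big(E(p,\sigma'),\ e_h'\ne0,\ e_h=0\big)\lesssim\eta\Pr\big(E(p,\sigma')\big).$$

The same holds with the seeds exchanged. Summing over $h$ and $p$ yields

$$M_j\lesssim M_{j+1}+2B\eta N_j.\tag{B.4}$$

*Step 5: two searches rarely finish together.* Let $p\in H^D$, and use both trails and the gate bundle of $p$. If $E(p,\sigma')$ holds, gate $p$ is wrong, so one of its at most two inputs is wrong.

Fix $\sigma'$ and an input $a$. Let $G$ be the event that $E(p,\sigma')$ holds and $[a]$ is wrong. Let $l$ be the first position at which $a$ and $p$ differ, so that $a_l<p_l$. The event $E(p,\sigma)$ requires the symbol $[\Lambda(p_{<l},u),p_l,y_l]$ to be right.

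Consider the view formed by the bundles of $G$ and the line $\Lambda(p_{<l},u)$. It does not depend on $y_l$. If $[z(a_{\le l},u)]$ is wrong, the check symbol is right for fewer than $B$ values of $y_l$. The case in which $[z(a_{\le l},u)]$ is right is bounded by (B.1). Thus

$$\mathbb E_\sigma\Pr\big(G,\ [\Lambda(p_{<l},u),p_l,y_l]\text{ right}\big)\lesssim\big(\eta+B/|\mathbb F|\big)\Pr(G)\le2\eta\Pr(G).$$

Averaging over $\sigma'$ and summing over $a$ and $p$ gives $M_D\lesssim4\eta N_D$.

Combining this with (B.2)–(B.4), we obtain

$$1\lesssim(4BD+10)\eta\le\frac{14B^2D^2}{|\mathbb F|}<\frac12.$$

Hence $2^{O(n)}\delta\ge1/2$, as claimed. ∎
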